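# Symplecticity-Preserving Kernel Prediction of Hamiltonian Dynamics Without a Step Size Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herkert, Ehring and Haasdonk learn the time-$\Delta T$ map of a Hamiltonian system by greedy Hermite–Birkhoff interpolation of a generating function. Their error bound presupposes that this function exists on a convex set, that the prediction equation is uniquely solvable, and that $\Delta T$ is small. In this work, these hypotheses are removed. For their predictor, the existence of the generating function alone is shown to imply the bound, with an asymptotically optimal constant. For steps at which no such function exists, a midpoint rule in a moving symplectic frame is introduced. It is exactly symplectic, needs only snapshot pairs, and converges for every $\Delta T>0$ at the rate previously available for small steps. For smooth Hamiltonians, it can be obtained from one scalar kernel model and one greedy run. A change of the update rule is unavoidable: for the pendulum, injective compositions of classical symplectic steps or network layers need a depth proportional to $\Delta T$ to reach even a fixed accuracy.

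## 1 Introduction

Conservative mechanical models with $n$ degrees of freedom are commonly written as
$$
\dot x=J\nabla\mathcal H(x),\qquad x=(q,p)\in\mathbb R^d,\quad d=2n,\qquad J=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},
$$
with $\mathcal H\in C^2(\mathbb R^d)$. Our running example is the pendulum $\mathcal H=\frac12p^2+g(1-\cos q)$ with $g=9.81$. We fix a macro step $\Delta T>0$ and an open set $\mathcal D$ on which the flow map $\Phi=\Phi^{\Delta T}$ is defined. This map is injective and symplectic, that is, $D\Phi^\top JD\Phi=J$. The aim is to build an exactly symplectic approximation of $\Phi$ from *snapshots* $(x,\Phi(x))$.

Let $I_1$ and $I_2$ be the projections onto the $q$- and $p$-components. Herkert, Ehring and Haasdonk [1] predict $y\approx\Phi(x)$ by the symplectic Euler step
$$
y=x+\Delta T\,J\nabla s(I_1x+I_2y). \tag{1}
$$
The kernel model $s$ is a greedy Hermite–Birkhoff (HB) interpolant of a *type II generating function*, which is a function $S$ satisfying
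$$
\Phi(x)=x+\Delta T\,J\nabla S(\xi(x)),\qquad \xi(x):=I_1x+I_2\Phi(x). \tag{2}
$$
Their main result [1, Theorem 2] bounds the prediction error on a compact set $K$ by $\Delta T\varepsilon_m/(1-\Delta TL_S)$, with $\varepsilon_m$ as in (3) below. Besides membership of $S$ in the native space of the kernel, it assumes the following.

- **(A1)** A function $S\in C^2(\Omega)$ with (2) exists on the open set $\Omega=\xi(\mathcal D)$.
- **(A2)** The set $\Omega$ is convex.
- **(A3)** Equation (1) is uniquely solvable, with mixed argument in $\Omega$.
- **(A4)** $\Delta TL_S<1$, where $L_S=\sup\{\|\nabla^2S(I_1x+I_2y)I_2\|:x\in K,\ I_1x+I_2y\in\Omega\}$.

For large steps, (A1) is the most serious restriction. As soon as two states share the same value of $\xi$, the interpolation conditions contradict each other.

Related results concern either the interpolation error or the form of the update. The analysis of $f$-greedy interpolation goes back to [2]. Rates for Sobolev kernels without logarithmic factors were obtained in [3] and, for generalized interpolation, in [4]. The extension of [1] to parameter-dependent systems [5] retains the Euler update. Generating functions in mixed variables also underlie the methods in [6, 7]. Large steps can be reached by composing many simple symplectic maps [8, 9, 10], but fitting such a composition to snapshots is a nonlinear optimization problem. We know of no convergence theorem for an exactly symplectic predictor that is trained by linear interpolation of snapshots at an arbitrary step size.

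Our construction is an explicit form of Weinstein's description of Lagrangian submanifolds by means of a transversal Lagrangian foliation [11]. Constant frames give the linear types of generating functions in [12], and the idea of adapting the type to the linearized map appears in [13]. Here the frame varies in space and is attached to a rough approximation of $\Phi$ that need not be symplectic.

The contributions are the following.

1. For the predictor (1), we prove the bound of [1] without (A2)–(A4). The constant is never larger than the one in [1] and is asymptotically optimal (Theorem 1).
2. We introduce an update for which (A1) is unnecessary as well (Theorems 2 and 3). For $\mathcal H\in C^{r+1}$, $r\ge n+2$, and **every** $\Delta T>0$, it gives exactly symplectic predictors with $O(m)$ centers and uniform error $O(m^{-r/(2n)})$ (Corollary 1).
3. For smooth $\mathcal H$, we show that a single gradient HB problem, which is consistent for every $\Delta T$, determines the entire predictor (Theorem 4).
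4. We determine the limits of the classical updates. Assumption (A1) holds if $\Delta T\sup\|\nabla^2\mathcal H\|<\pi/2$, and this constant is sharp (Theorem 5). Compositions need a depth proportional to $\Delta T$ (Theorem 6).

Section 2 recalls the greedy algorithm and treats (1). Section 3 analyzes the new predictor, and Section 4 proves that its ingredients always exist. Section 5 contains the lower bound for the pendulum, and Section 6 concludes.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ denotes the induced norms. We write $\omega(a,b)=a^\top Jb$. The set $K\subset\mathcal D$ is compact, and $K_\rho$ is its open $\rho$-neighborhood.

## 2 Background on Greedy Hermite–Birkhoff Interpolation

Let $k$ be a $C^2$ positive definite kernel on a subset of $\mathbb R^{d'}$, with native Hilbert space $H_k$. Fix a set $Z$ of candidate points and a target $f\in H_k$. Starting from $e_0=f$, the $f$-greedy algorithm selects a pair $(z_{i+1},\ell_{i+1})$ that maximizes $|\partial_\ell e_i(z)|$ over $Z\times\{1,\dots,d'\}$. The iterate $s_i$ is the orthogonal projection of $f$ onto the span $V_i$ of the first $i$ selected representers $\partial^{(2)}_\ell k(\cdot,z)$, and $e_i=f-s_i$. The iterates depend only on $\nabla f|_Z$.

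Let $P_i(z,\ell)$ be the distance of $\partial_\ell^{(2)}k(\cdot,z)$ from $V_i$. Let $i_m$ minimize $\sup_Z|\nabla e_i|$ over $m<i\le2m$. By [1, Theorem 1],
$$
\sup_Z|\nabla e_{i_m}|\le\varepsilon_m:=\sqrt{d'}\,m^{-1/2}\|e_{m+1}\|_{H_k}\Big[\prod_{i=m+1}^{2m}P_i(z_{i+1},\ell_{i+1})\Big]^{1/m}. \tag{3}
$$

We call $k$ a *Sobolev kernel of order $\tau$* if $H_k=H^\tau(\mathbb R^{d'})$ with equivalent norms. The Matérn-$\nu$ kernel has order $\nu+d'/2$.

**Lemma 1 (Greedy rate).** *Let $\tau>n+1$ and let $\Omega\subset\mathbb R^d$ be bounded. Assume one of the following.*

- *(a) $Z=\overline\Omega$, and $k$ is a Sobolev kernel of order $\tau$ on $\mathbb R^d$.*
- *(b) $Z$ is the graph over $\overline\Omega$ of an $\mathbb R^d$-valued map that is $C^\infty$ near $\overline\Omega$, and $k$ is a Sobolev kernel of order $\tau+n$ on $\mathbb R^{2d}$.*

*Then $\varepsilon_m\le Cm^{-(\tau-1)/(2n)}\|e_{m+1}\|_{H_k}$, with $C$ independent of $m$ and $f$.*

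Rates of this form are due to [3, 4], and we claim no novelty for the lemma. Short proofs of (3) and of the lemma are given in the appendix. Note that (a) and (b) correspond to the same Matérn parameter $\nu=\tau-n$.

### 2.1 Convergence of the symplectic Euler predictor

The first theorem rests on an exact formula for the predicted state. It applies in particular to $s=s_{i_m}$ and $\varepsilon=\varepsilon_m$.

**Theorem 1 (Prediction error without (A2)–(A4)).** *Let $\Omega=\xi(\mathcal D)$ be open, and let $S\in C^1(\Omega)$ satisfy (2). Let $s\in C^1(\Omega)$ and $e=S-s$. Assume $|\nabla e|\le\varepsilon$ on $\Omega$, where $\Delta T\varepsilon<\operatorname{dist}(K,\mathbb R^d\setminus\mathcal D)$. Put*
$$
C_K=\max\{\|I_1+D\Phi(x+I_2v)I_2\|:\ x\in K,\ |v|\le\Delta T\varepsilon\}.
$$

1. *For each $x\in K$, equation (1) has a solution with $I_1x+I_2y\in\Omega$. Every such solution satisfies $|y-\Phi(x)|\le C_K\Delta T\varepsilon$.*
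2. *The solution is unique if $e\in C^2(\Omega)$ and $C_K\Delta T\sup_\Omega\|\nabla^2e\|<1$.*
3. *Under (A1) and (A4), $C_K\le(1-\Delta TL_S)^{-1}$. Moreover, the bound in part 1 is asymptotically attained as $\varepsilon\to0$.*

*Proof.* Let $y$ be a solution, and write $I_1x+I_2y=\xi(\tilde x)$ with $\tilde x\in\mathcal D$. Then $I_1\tilde x=I_1x$ and $I_2\Phi(\tilde x)=I_2y$. Subtracting (2) at $\tilde x$ from (1) gives
$$
(y-\Phi(\tilde x))+(\tilde x-x)=-v,\qquad v:=\Delta T\,J\nabla e(\xi(\tilde x)).
$$
Applying $I_2$ and $I_1$, we obtain
$$
\tilde x=x-I_2v,\qquad y=\Phi(x-I_2v)-I_1v. \tag{4}
$$
Conversely, every fixed point of $\mathcal T(\tilde x)=x-\Delta T\,I_2J\nabla e(\xi(\tilde x))$ yields a solution through (4). The continuous map $\mathcal T$ sends the disc $\{x+I_2v:|v|\le\Delta T\varepsilon\}$ into itself, so Brouwer's theorem gives existence. The bound follows from
$$
y-\Phi(x)=-\int_0^1\big(I_1+D\Phi(x-tI_2v)I_2\big)v\,dt. \tag{5}
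$$

Since $D\xi\,I_2=I_2(I_1+D\Phi\,I_2)$, the condition in part 2 makes $\mathcal T$ a contraction of the disc.

For part 3, put $B=\Delta T\,J\nabla^2S(\xi)$. Differentiating (2) gives $(I-BI_2)D\Phi=I+BI_1$, and hence $(I-BI_2)(I_1+D\Phi\,I_2)=I$. At the points that enter $C_K$, we have $\|BI_2\|\le\Delta TL_S$, and the Neumann series gives the inequality. Finally, a linear function $e$ produces any prescribed $v$ with $|v|=\Delta T\varepsilon$. Sharpness therefore follows from (5) and the continuity of $D\Phi$. ∎

For example, let $\mathcal H=\frac12(q^2+p^2)$. Then $(\Delta TL_S)^2=2\sec^2\Delta T-2\sec\Delta T$, so (A4) requires $\cos\Delta T>\sqrt3-1$. Theorem 1 applies whenever $\cos\Delta T\neq0$, with $C_K\le\sqrt2$.

## 3 A Symplectic Predictor for Arbitrary Macro Steps

Let $U\subset\mathbb R^d$ be open and $G\in C^3(U,\mathbb R^d)$. Let $M\in C^2(U,\mathbb R^{d\times d})$ take values in the symplectic matrices. The map $G$ need not be symplectic. Define
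$$
\beta(u,w)=\tfrac12\big(DG^\top JG-Ju\big)+\big(DG^\top JM+J\big)w+\tfrac12\big(\omega((\partial_jM)w,Mw)\big)_{j=1}^d,
$$
where $G$, $M$ and their derivatives are evaluated at $u$. Given a scalar model $s\in C^1$ and a state $x$, we solve the first of the following equations for $u\in\mathbb R^d$ and evaluate the second:
$$
\beta(u,u-x)+\Delta T\,\nabla s(u)=0,\qquad y=G(u)+M(u)(u-x). \tag{6}
$$
For $G=\mathrm{id}$ and $M=I$, this is the implicit midpoint rule with Hamiltonian $s$.

**Lemma 2 (Exact symplecticity).** *Let $x=u-w$ and $y=G(u)+M(u)w$. With $b(u,w)=\frac12\omega(Mw,G)+\frac12\omega(w,u)$, we have*
$$
\tfrac12\omega(dy,y)-\tfrac12\omega(dx,x)=\beta(u,w)\cdot du+db. \tag{7}
$$
*Consequently, every $C^1$ solution branch $x\mapsto u(x)$ of (6) defines a symplectic map $x\mapsto y$.*

*Proof.* For any vector-valued functions $a$ and $v$, antisymmetry of $\omega$ gives
$$
\tfrac12\omega(d(a+v),a+v)=\tfrac12\omega(da,a)+\omega(da,v)+\tfrac12\omega(dv,v)+\tfrac12\,d[\omega(v,a)].
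$$
Apply this to $(a,v)=(G,Mw)$ and to $(a,v)=(u,-w)$, and subtract. Since $M$ is symplectic,
$$
\omega(d(Mw),Mw)=\omega((dM)w,Mw)+\omega(dw,w).
$$
The terms $\omega(dw,w)$ cancel, which proves (7).

Along a solution branch, the right-hand side of (7) equals $d(b-\Delta T\,s(u))$. Write $y=(Q,P)$. Taking exterior derivatives gives $\sum dQ_i\wedge dP_i=\sum dq_i\wedge dp_i$. For $C^1$ maps, this step holds in the sense of distributions, by local approximation in $C^1$. ∎

We next specify how closely $G$ has to follow $\Phi$. The required tolerance will not depend on the desired prediction accuracy.

**Definition 1 (Pilot).** Let $h>0$, $U=K_{5h}\subset\mathcal D$, $\sup_U\|D\Phi\|\le L$ and $0<\delta\le\frac14$. A map $G\in C^3(U,\mathbb R^d)$ is a *$\delta$-pilot at scale $h$* if, on $U$,
$$
\max\big\{h^{-1}|G-\Phi|,\ \|DG-D\Phi\|,\ h\|D^2G\|,\ h^2\|D^3G\|\big\}\le\delta/L. \tag{8}
$$
Its *frame* is $M=DG\,(DG^\star DG)^{-1/2}$, where $A^\star=J^\top A^\top J$.

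The frame is the symplectic factor in the generalized polar decomposition [14]. To see that it is well defined, put $E=DG^\star DG$. Since $D\Phi^\star D\Phi=I$ and $L\ge1$, we have $\|E-I\|\le2\delta+\delta^2<1$. Thus $E^{-1/2}$ is given by the binomial series. From $E^\star=E$ we get $M^\star M=E^{-1/2}EE^{-1/2}=I$, so $M$ is symplectic.

**Normalization.** In this section, the constants in $O(\cdot)$ depend only on $n$. We assume $\delta\le\delta_n$, where $\delta_n>0$ depends only on $n$ and is decreased finitely many times.

Fix $x_*\in K_{3h}$ and put $A=D\Phi(x_*)$. To *normalize at $x_*$* means to replace $\Phi,G,y$ by $A^{-1}\Phi,A^{-1}G,A^{-1}y$. Since $A$ is symplectic, $E$ is unchanged, $M$ becomes $A^{-1}M$, and $\beta$ is unchanged. Since $\|A^{-1}\|=\|A\|\le L$, the bound (8) now holds with $\delta$ on the right-hand side, and $D\Phi(x_*)=I$.

The frame is a fixed smooth function of $DG$ near the identity matrix. Hence, on the closed ball $\overline B(x_*,2h)$, the normalized maps satisfy
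$$
D\Phi,\ DG,\ M=I+O(\delta),\qquad DM=O(\delta/h),\qquad D^2M=O(\delta/h^2). \tag{9}
$$
Inserting these bounds into the definition of $\beta$ gives
$$
\partial_w\beta=2J+O(\delta),\qquad \partial_u\partial_w\beta=O(\delta/h)\qquad(u\in K_{3h},\ |w|\le h). \tag{10}
$$
The estimates (10) hold with or without normalization.

We repeatedly use the following consequence of the contraction principle.

**(F)** If $\|DF-I\|\le\theta<1$ on $\overline B(z,\rho)$, then $F$ is injective there. It attains each value $c$ with $|c-F(z)|\le(1-\theta)\rho$ at a point within distance $|c-F(z)|/(1-\theta)$ of $z$.

**Lemma 3 (Snapshots in the moving frame).** *Let $G$ be a $\delta$-pilot at scale $h$ with $\delta\le\delta_n$.*

*(a) For each $u\in K_{3h}$, there is a unique $w_*(u)\in\overline B(0,h)$ such that*
$$
\Phi(u-w_*(u))=G(u)+M(u)w_*(u).
$$
*The function $w_*$ is $C^1$, with $|w_*|\le L|G-\Phi|\le\delta h$ and $Dw_*=O(\delta)$.*

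*(b) For each $x\in K_{3h}$, there is a unique $u\in\overline B(x,h)$ with $G(u)+M(u)(u-x)=\Phi(x)$.*

*Proof.* For (a), normalize at $u$ and put $F(u,w)=G(u)+M(u)w-\Phi(u-w)$. For $|w|\le h$, (9) gives $\partial_wF=2I+O(\delta)$ and $\partial_uF=O(\delta)$. Moreover, $|F(u,0)|$ is at most $L$ times the original value of $|G(u)-\Phi(u)|$. Apply (F) to $\frac12F(u,\cdot)$, and then use the implicit function theorem.

For (b), normalize at $x$. The left-hand side has $u$-derivative $2I+O(\delta)$ and differs from $\Phi(x)$ by at most $\delta h$ at $u=x$. Again (F) applies. ∎

**Definition 2 (Target).** A *target* for the pilot $G$ is a function $S\in C^2(K_{3h})$ with
$$
\Delta T\,\nabla S(u)=-\beta(u,w_*(u)). \tag{11}
$$

We train on $\Omega=K_{2h}$. A snapshot $(x,\Phi(x))$ supplies the center $u$ from Lemma 3(b) and the gradient value $-\beta(u,u-x)/\Delta T$. Every $u\in\overline\Omega$ arises in this way, namely from the snapshot at $X(u):=u-w_*(u)$. Training is therefore a gradient HB problem in $\mathbb R^{2n}$, exactly as in [1]. It uses neither $\mathcal H$, nor derivatives of $\Phi$, nor states at intermediate times.

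### 3.1 Convergence of the moving-frame predictor

**Theorem 2 (Prediction error for arbitrary $\Delta T$).** *Let $G$ be a $\delta$-pilot at scale $h$ with $\delta\le\delta_n$, and let $S$ be a target. Let $s\in C^1(\Omega)$ and $e=S-s$. Assume $|\nabla e|\le\varepsilon$ on $\Omega=K_{2h}$, where $\Delta T\varepsilon\le h/5$.*

1. *For every $x\in K_h$, the scheme (6) has a solution $u\in\overline B(x,h)$. For every such solution, $y=\Phi(\tilde x)$ for some $\tilde x$, and*
$$
|\tilde x-x|\le2\Delta T\varepsilon,\qquad |y-\Phi(x)|\le2\|D\Phi(x)\|\,\Delta T\varepsilon.
$$
2. *If also $s\in C^2(\Omega)$ and $\Delta T\|\nabla^2e\|\le\frac12$ on $\Omega$, this solution is unique. The resulting map $\Psi_s:x\mapsto y$ is $C^1$ and symplectic on $K_h$, and it is injective on $K$.*

*Proof.* By (11), the equation for $u$ reads
$$
\mathcal R(u,x):=\beta(u,u-x)-\beta(u,w_*(u))=\Delta T\,\nabla e(u). \tag{12}
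$$
Let $B(u,x)$ be the mean of $\partial_w\beta(u,\cdot)$ over the segment from $w_*(u)$ to $u-x$. Then $\mathcal R=B\,(X(u)-x)$, and $B=2J+O(\delta)$ by (10). So (12) is equivalent to
$$
u=x+w_*(u)+\Delta T\,B(u,x)^{-1}\nabla e(u).
$$
The right-hand side is continuous in $u$ and maps $\overline B(x,h)\subset\Omega$ into $\overline B(x,h/2)$. Brouwer's theorem gives a solution. Every solution satisfies
$$
|X(u)-x|\le(\tfrac12+O(\delta))\Delta T\varepsilon.
$$

The definition of $w_*$ yields the exact identity
$$
y=\Phi(X(u))+M(u)\,(X(u)-x).
$$
Normalize at $x$. By (9),
$$
|y-\Phi(x)|\le(2+O(\delta))|X(u)-x|\le(1+O(\delta))\Delta T\varepsilon.
$$
Applying (F) to $\Phi$ on $\overline B(x,2h)$ gives $\tilde x$ and the first bound. Undoing the normalization gives the second.

For part 2, differentiate $\mathcal R$ and use (10) and $Dw_*=O(\delta)$. With $w=u-x$,
$$
\partial_u\mathcal R=\big[\partial_u\beta(u,w)-\partial_u\beta(u,w_*)\big]+\partial_w\beta(u,w)-\partial_w\beta(u,w_*)Dw_*=2J+O(\delta).
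$$
Likewise, $\partial_x\mathcal R=-2J+O(\delta)$. Hence the $u$-derivative of $(2J)^{-1}(\mathcal R-\Delta T\nabla e)$ is within $\frac14+O(\delta)$ of the identity, and (F) gives uniqueness. The implicit function theorem shows that $u(x)$ is $C^1$, with $\|Du-I\|\le\frac13+O(\delta)$. Symplecticity follows from Lemma 2.

Finally, normalize at a point $x_*\in K$. On $B(x_*,h)$ we have $D\Psi_s=2Du-I+O(\delta)$, and so $\|D\Psi_s-I\|\le\frac23+O(\delta)<1$. Thus $\Psi_s$ is injective on this ball. If $x\in K$ and $\Psi_s(x)=\Psi_s(x_*)$, then part 1 and the injectivity of $\Phi$ give $|x-x_*|\le4\Delta T\varepsilon<h$. Hence $x=x_*$. ∎

Thus the prediction is the exact solution for a perturbed initial state. The perturbation is at most twice the scaled residual $\Delta T\varepsilon$, for every Hamiltonian and every step size.

## 4 On the Existence of Targets and Pilots

We now show that the objects in Theorem 2 always exist. The starting point is the classical action function
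$$
W(x)=\int_0^{\Delta T}\Big(\tfrac12z\cdot\nabla\mathcal H(z)-\mathcal H(z)\Big)\Big|_{z=\Phi^t(x)}\,dt,\qquad W\in C^1(\mathcal D).
$$
Put $z=\Phi^t(x)$ and $Y=D\Phi^t(x)$. The variational equation $\dot Y=J\nabla^2\mathcal H(z)Y$ gives
$$
\frac d{dt}\,\tfrac12Y^\top Jz=\tfrac12Y^\top\big(\nabla^2\mathcal H(z)z-\nabla\mathcal H(z)\big).
$$
The right-hand side is the $x$-gradient of the integrand of $W$. Therefore
$$
\nabla W=\tfrac12(D\Phi^\top J\Phi-Jx),\qquad\text{that is,}\qquad dW=\tfrac12\omega(d\Phi,\Phi)-\tfrac12\omega(dx,x). \tag{13}
$$
No assumption on the topology of $\mathcal D$ is needed.

**Theorem 3 (Existence for every step size).** *Let $\mathcal H\in C^2$, $\Delta T>0$, $0<\delta\le\delta_n$ and $\overline{K_\rho}\subset\mathcal D$.*

1. *Let $h>0$ be sufficiently small. Suppose every point of $K_\rho$ is within distance $h/(4d)$ of the initial state of a snapshot. Then formula (14) below defines a $C^\infty$ $\delta$-pilot at scale $h$.*
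2. *Every $\delta$-pilot $G$ has a target $S$. If $G\in C^\infty$ and $\mathcal H\in C^{r+1}$ for an integer $r\ge1$, then $S\in C^{r+1}(K_{3h})$.*

*Proof.* Let $L=\sup_{K_\rho}\|D\Phi\|$, and let $\mu$ be the modulus of continuity of $D\Phi$ on $\overline{K_\rho}$. Fix $\psi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. Below, $c$ denotes constants depending only on $n$ and $\psi$.

Consider those $j\in\mathbb Z^d$ for which the support of $\psi(\cdot/h-j)$ meets $K_{5h}$. For each of them, choose $d+1$ snapshots whose initial states are within $h/(4d)$ of $hj$ and of its $d$ forward neighbors in the grid $h\mathbb Z^d$. The matrix of differences from the first of these states is $h(I+N_j)$ with $\|N_j\|\le\frac12$. So the chosen snapshots have a unique affine interpolant $A_j$. Set
$$
G(u)=\sum_j\psi(u/h-j)\,A_j(u). \tag{14}
$$

Fix $u\in K_{5h}$, and let $T$ be the first-order Taylor polynomial of $\Phi$ at $u$. At most $2^d$ terms of (14) contribute near $u$. Their nodes lie in $B(u,ch)$, which is contained in $K_\rho$ for small $h$. On this ball, $|\Phi-T|\le ch\,\mu(ch)$. Since $A_j-T$ interpolates $\Phi-T$,
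$$
|(A_j-T)(u)|\le ch\,\mu(ch),\qquad \|D(A_j-T)\|\le c\,\mu(ch).
$$
The product rule applied to $G-T=\sum_j\psi(\cdot/h-j)(A_j-T)$ gives
$$
\|D^i(G-T)(u)\|\le c\,h^{1-i}\mu(ch),\qquad 0\le i\le3.
$$
This is (8) as soon as $cL\mu(ch)\le\delta$, which proves part 1.

For part 2, insert $w=w_*(u)$ into (7). Then $x=X(u)$ and $y=\Phi(X(u))$, so by (13) the left-hand side is $d(W\circ X)$. Hence
$$
S(u)=\big(b(u,w_*(u))-W(X(u))\big)/\Delta T
$$
satisfies (11). The right-hand side of (11) is $C^1$, so $S\in C^2$. Under the additional hypotheses, $\Phi\in C^r$, and $w_*\in C^r$ by the implicit function theorem. Then (11) gives $\nabla S\in C^r$. ∎

Combining the preceding results gives a convergence theorem whose only hypothesis on the system is smoothness.

**Corollary 1 (Convergence for every step size).** *Let $\mathcal H\in C^{r+1}$ and $\Delta T>0$. Let $k$ be a Sobolev kernel on $\mathbb R^{2n}$ of order $\tau$, where $n+2<\tau\le r+1$. Fix a pilot (14), and run the greedy algorithm on $\overline\Omega$ with the data (11). For all sufficiently large $m$, the scheme (6) with $s=s_{i_m}$ defines a symplectic $C^1$ map $\Psi_m$ on $K_h$. It is injective on $K$, and*
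$$
\sup_{x\in K}|\Psi_m(x)-\Phi(x)|\le2L\,\Delta T\,\varepsilon_m\le C\,m^{-(\tau-1)/(2n)},
$$
*with $C$ independent of $m$.*

*Proof.* Multiply $S$ by a cutoff function in $C_c^\infty(K_{3h})$ that equals one near $\overline\Omega$. The product belongs to $H_k$, so (3) and Lemma 1(a) apply.

The errors $e_{i_m}$ are bounded in $H^\tau(\mathbb R^d)$. Since $\tau>n+2$, they are relatively compact in $C^2$ on a closed ball containing $\Omega$. Every limit point has zero gradient on $\Omega$. Hence $\sup_\Omega\|\nabla^2e_{i_m}\|\to0$, and both parts of Theorem 2 apply for large $m$. ∎

This covers the Matérn-$\frac52$ kernel used in [1]. For $\tau=r+1$, the order is $r/(2n)$.

For comparison, suppose $K$ has interior points. Then no method that sees only $m$ snapshots has a better worst-case order on the unit ball of $C^{r+1}$. Indeed, $K$ contains a ball of radius $\sigma\simeq m^{-1/d}$ without sample points. The zero Hamiltonian and a bump of height $c\sigma^{r+1}$ in that ball produce the same snapshots. For large $m$, their flows differ by at least $c'\Delta T\sigma^r$.

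### 4.1 A single scalar kernel model

The pilot need not be built separately. Let $\Gamma=\{(x,\Phi(x)):x\in\overline{K_\rho}\}\subset\mathbb R^{4n}$, and consider the gradient HB problem
$$
\nabla f(z)=\lambda(z)\quad(z\in\Gamma),\qquad \lambda(x,y):=\tfrac12(-Jx,\,Jy). \tag{15}
$$
The right-hand side is the same linear vector field for all Hamiltonians and all steps. The dynamics enter only through the location of the centers, which are the unprocessed snapshots.

**Theorem 4 (One greedy run suffices).** *Let $\mathcal H\in C^\infty$, $\Delta T>0$ and $\overline{K_\rho}\subset\mathcal D$. Let $k$ be a Sobolev kernel on $\mathbb R^{4n}$ of order $\tau+n$, where $\tau>n+5$. Then (15) has a solution in $H_k$.*

*Let $f_m$ be the greedy iterate of index $i_m$ for (15), and put $R_m=\lambda-\nabla f_m$. There are $\sigma,h,C,C'>0$ such that the following holds for all sufficiently large $m$.*

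1. *For $u\in K_{5h}$, the function $|R_m(u,\cdot)|^2$ is strongly convex on $\overline B(\Phi(u),\sigma)$. Denote its minimizer there by $G_m(u)$.*
2. *The scheme (6) with $G=G_m$, its frame $M$, and $s(u)=-f_m(u,G_m(u))/\Delta T$ defines a symplectic $C^1$ map $\Psi_m$ on $K_h$. It is injective on $K$, and*
$$
\sup_{x\in K}|\Psi_m(x)-\Phi(x)|\le C\varepsilon_m\le C'm^{-(\tau-1)/(2n)}.
$$

*Proof.* Put $L=\sup_{K_\rho}\|D\Phi\|$. Constants $C$ do not depend on $m$.

*Consistency.* Let $f(x,y)=W(x)+\frac12\omega(y,\Phi(x))$. Then $\nabla_yf=\frac12J\Phi(x)$ and, by (13),
$$
\nabla_xf=-\tfrac12Jx+\tfrac12D\Phi^\top J(\Phi(x)-y).
$$
So $f$ solves (15). After multiplication by a cutoff function that equals one near $\Gamma$, it lies in $C_c^\infty\subset H_k$. By (3) and Lemma 1(b),
$$
\sup_\Gamma|R_m|\le\varepsilon_m\le Cm^{-(\tau-1)/(2n)}.
$$
The iterates are orthogonal projections of $f$ onto increasing subspaces. They therefore converge in $H_k$ to some $f_\infty$. Since $\tau+n>2n+5$, they also converge in $C^5$. The field $R=\lambda-\nabla f_\infty$ vanishes on $\Gamma$.

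*Automatic nondegeneracy.* The Hessian of $f_\infty$ is symmetric, so
$$
DR-DR^\top=\operatorname{diag}(-J,J).
$$
Fix $x\in K_\rho$. At $(x,\Phi(x))$, the matrix $DR$ annihilates every tangent vector $t=(a,D\Phi\,a)$ of $\Gamma$. Hence, for $v\in\mathbb R^d$,
$$
t^\top(\partial_yR)v=t^\top(DR-DR^\top)\begin{pmatrix}0\\v\end{pmatrix}=(D\Phi\,a)^\top Jv.
$$
Choose $a=D\Phi^{-1}Jv$. The right-hand side is then $|v|^2$, while $|t|\le\sqrt{1+L^2}\,|v|$. It follows that
$$
|(\partial_yR)v|\ge c_0|v|,\qquad c_0=(1+L^2)^{-1/2}.
$$

*The pilot.* The $y$-Hessian of $|R|^2$ at $(x,\Phi(x))$ is therefore at least $2c_0^2I$. By uniform continuity and $C^5$ convergence, there is $\sigma>0$ with the following property. For large $m$ and all $u\in K_{\rho/2}$, the Hessian of $|R_m(u,\cdot)|^2$ is at least $c_0^2I$ on $\overline B(\Phi(u),\sigma)$.

At the center of this ball, the gradient of $|R_m(u,\cdot)|^2$ has norm at most $C\varepsilon_m$. Strong convexity gives
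$$
|G_m-\Phi|\le C\varepsilon_m. \tag{16}
$$
In particular, the minimizer is interior and solves $\nabla_y|R_m|^2=0$. The left-hand side of this equation converges locally in $C^3$ to $\nabla_y|R|^2$, and its $y$-derivative is uniformly invertible. Implicit differentiation shows that $G_m\in C^3$ and that $G_m\to\Phi$ in $C^3(K_{\rho/2})$.

Fix a small $\delta\le\delta_n$. Choose $h\le\rho/10$ such that $h\|D^2\Phi\|$ and $h^2\|D^3\Phi\|$ are at most $\delta/(2L)$ on $K_\rho$. Then $G_m$ is a $\delta$-pilot at scale $h$ for all large $m$. By Theorem 3, it has a target $S$.

*The residual.* Put $\gamma(u)=(u,G_m(u))$. Then $\beta(u,0)=D\gamma^\top\lambda(\gamma)$ and $\Delta T\nabla s=-D\gamma^\top\nabla f_m(\gamma)$. Together with (11), this gives
$$
\Delta T\,\nabla(S-s)=\big[\beta(u,0)-\beta(u,w_*(u))\big]-D\gamma^\top R_m(\gamma(u)).
$$
By (10), Lemma 3(a) and (16), the bracket has norm at most $C\varepsilon_m$. Its derivative is $O(\delta)$, with a constant depending only on $n$.

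The last term also has norm at most $C\varepsilon_m$, by (16) and the bound for $R_m$ on $\Gamma$. It tends to zero in $C^1(K_{2h})$, because $R(u,\Phi(u))\equiv0$.

If $\delta$ was chosen small enough in terms of $n$, both parts of Theorem 2 thus apply for large $m$, with $\Delta T\varepsilon\le C\varepsilon_m$. ∎

The radius $\sigma$ does not depend on $m$. A starting value of fixed accuracy, such as the image of a nearby snapshot, therefore identifies the correct minimizer.

### 4.2 The sharp range for type II generating functions

For the original predictor, [1, Theorem 4] gives local generating functions when $\Delta T\sup\|\nabla^2\mathcal H\|<\log2$. The sharp constant is $\pi/2$.

**Theorem 5 (Sharp threshold for (A1)).** *Suppose that the trajectories starting in $\mathcal D$ remain, for $0\le t\le\Delta T$, in a convex set on which $\|\nabla^2\mathcal H\|\le L_{\mathcal H}$. If $L_{\mathcal H}\Delta T<\pi/2$, then (A1) holds on all of $\xi(\mathcal D)$, and Theorem 1 applies with $C_K<5$. The conclusion can fail when $L_{\mathcal H}\Delta T=\pi/2$.*

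*Proof.* Let $z(t)$ be either the difference of two distinct trajectories or a nonzero solution of the variational equation. Suppose $I_1z(0)=0$. In both cases $z$ never vanishes and $|\dot z|\le L_{\mathcal H}|z|$. So $z/|z|$ moves on the unit sphere with speed at most $L_{\mathcal H}$. The spherical distance between $\ker I_1$ and $\ker I_2$ is $\pi/2$, and hence $I_2z(\Delta T)\ne0$.

This shows that $\xi$ and $D\xi$ are injective. Thus $\xi$ is a $C^1$ diffeomorphism onto an open set. Write $\Phi(q,p)=(Q,P)$, and define $S$ by
$$
\Delta T\,S\circ\xi=\tfrac12(P\cdot Q+p\cdot q)-q\cdot P-W.
$$
By (13), $\Delta T\,dS=(p-P)\cdot dq+(Q-q)\cdot dP$. This is (2), and it shows that $S\in C^2$. Grönwall's inequality gives $\|D\Phi\|\le e^{\pi/2}$, so $C_K\le\sqrt{1+e^\pi}<5$.

For $\mathcal H=\frac12L_{\mathcal H}|x|^2$ and $L_{\mathcal H}\Delta T=\pi/2$, we have $\xi(q,p)=(q,-q)$. Since $\Phi(x)-x$ depends on $p$, equation (2) has no solution. ∎

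Convexity was used only for the global injectivity of $\xi$. For local generating functions, a Hessian bound along the trajectories suffices. For the pendulum, the guaranteed range grows from about $0.0707$ to about $0.160$. It now includes the step $0.1$, which was tested in [1] outside the range of the theory there.

## 5 The Pendulum: A Lower Bound for Compositions

We finally show that a bounded number of classical steps cannot replace (6). Let $n=1$. Call a symplectic $C^1$ map $f$ on a connected open set *elementary* if there are a vector $v\neq0$ and a ray from the origin such that $Df(x)v$ never lies on that ray. The following maps are elementary, however complicated their defining functions are.

- **Symplectic Euler steps (1) with $s\in C^2$.** Differentiation gives $(1+\Delta T\,s_{qP})\,\partial_pP=1$, so $Df\,(0,1)^\top$ is never horizontal. This includes the shears used in SympNets [9].
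- **Affine symplectic maps and Hénon maps** $(q,p)\mapsto(p+c,-q+V'(p))$, as in [8, 10]. Here $Df\,(1,0)^\top$ is constant.
- **Implicit midpoint steps.** Here $(I-B)Df=I+B$ with $B=\frac12\Delta T\,J\nabla^2s$. So $-1$ is not an eigenvalue of $Df$, and $\operatorname{tr}Df\neq-2$. By connectedness, either $Df$ never has a negative eigenvalue or it never has a positive one.

The pendulum orbit through $(a,0)$, $0<a<\pi$, has the strictly increasing period
$$
T(a)=\frac4{\sqrt g}\int_0^{\pi/2}\big(1-\sin^2(a/2)\sin^2\varphi\big)^{-1/2}d\varphi.
$$
Put $\kappa=1/T(1)-1/T(2)>0$ and $\Sigma=[1,2]\times\{0\}$.

**Theorem 6 (Depth grows linearly with the step).** *Let $\Phi$ be the time-$\Delta T$ map of the pendulum. Let $\Psi=f_N\circ\dots\circ f_1$ be a composition of elementary maps that is defined and injective on $\Sigma$. If $|\Psi-\Phi|\le0.9$ on $\Sigma$, then*
$$
N\ge\tfrac12(\kappa\,\Delta T-3).
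$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. All arguments are chosen continuously, and $\operatorname{osc}$ denotes maximum minus minimum over $a\in[1,2]$. Put $c_0(a)=(a,0)$ and $c_j=f_j\circ c_{j-1}$. We track the rotation of tangent vectors, as in [15], and use Hopf's secant argument [16].

*Each factor adds a bounded rotation.* Let $F(a,\vartheta)$ be an argument of $Df_j(c_{j-1}(a))e^{i\vartheta}$. Since $\det Df_j=1$, it increases in $\vartheta$ and satisfies $F(a,\vartheta+\pi)=F(a,\vartheta)+\pi$. So $F(a,\vartheta)-\vartheta$ differs by at most $\pi$ from its value at $\vartheta=\arg v$. That value has oscillation at most $2\pi$ in $a$, because a ray is avoided. Hence $\operatorname{osc}(\arg c_j'-\arg c_{j-1}')\le4\pi$. Since $c_0'$ is constant,
$$
\operatorname{osc}\arg c_N'\le4\pi N. \tag{17}
$$

*The image is a spiral.* Along the orbits starting in $\Sigma$, we have $q\dot p-p\dot q=-gq\sin q-p^2<0$. The argument of $\Phi^t(a,0)$ therefore decreases from $0$, by $2\pi$ in each period. At time $\Delta T$, it is within $2\pi$ of $-2\pi\Delta T/T(a)$.

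Moreover, $\mathcal H(x)\le\frac g2|x|^2$ gives $|x|^2\ge2(1-\cos1)>0.81$ on these orbits. So $c_N$ does not vanish, and its argument can be chosen within $\pi/2$ of that of $\Phi(a,0)$. Consequently,
$$
\operatorname{osc}\arg c_N\ge2\pi\kappa\Delta T-5\pi. \tag{18}
$$

*The tangent of a simple spiral rotates.* The curve $z=\log c_N$ is injective and regular. Its difference quotient $(z(a)-z(a'))/(a-a')$, extended by $z'$ on the diagonal, is continuous and nonzero on $[1,2]^2$. It therefore has a continuous argument on this square.

Let $\operatorname{Im}z=\arg c_N$ attain its minimum at $a_1$ and its maximum at $a_2$. Along the polygonal path from $(a_1,a_1)$ via $(a_1,a_2)$ to $(a_2,a_2)$, the imaginary part of the quotient does not change sign. The argument thus changes by at most $\pi$, so $|\arg z'(a_2)-\arg z'(a_1)|\le\pi$. Since $c_N'=c_Nz'$,
$$
\operatorname{osc}\arg c_N'\ge\operatorname{osc}\arg c_N-\pi.
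$$
Together with (17) and (18), this gives $4\pi N\ge2\pi\kappa\Delta T-6\pi$. ∎

The order in $\Delta T$ is exact. By Theorem 5 with $\mathcal D=\mathbb R^2$, the flow itself is a composition of $\lfloor2g\Delta T/\pi\rfloor+1$ steps of the form (1). In contrast, Corollary 1 and Theorem 4 with $K=\Sigma$ give injective symplectic predictors of any accuracy from one step of the form (6).

## 6 Conclusion and Outlook

The prediction error bound of [1] needs neither convexity, nor a solvability assumption, nor the condition $\Delta TL_S<1$. The remaining requirement, the existence of a type II generating function, comes from the Euler update. With the moving-frame update (6), greedy gradient interpolation yields exactly symplectic predictors for every macro step, at the rate $m^{-(\tau-1)/(2n)}$.

The exponent in $m$ is the known greedy exponent, and what is new is its validity for all $\Delta T$. As in [1], the estimates concern one macro step and the best iterate of each block. The size of the pilot and the native norm of the target generally grow with $\Delta T$. Theorem 6 therefore compares depth and not total cost. Determining the best possible growth, and testing the scheme numerically, are left for future work.

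## Appendix

*Proof of (3) and Lemma 1.* Put $a_i=|\partial_{\ell_{i+1}}e_i(z_{i+1})|$ and $b_i=P_i(z_{i+1},\ell_{i+1})$. If the residual vanishes at some step $i\le 2m$, we stop the algorithm and read $\varepsilon_m$ as zero. Otherwise, orthogonality gives
$$
\|e_i\|_{H_k}^2-\|e_{i+1}\|_{H_k}^2=a_i^2/b_i^2.
$$
Sum over $m<i\le2m$. The inequality of arithmetic and geometric means yields $(\prod a_i/b_i)^{1/m}\le m^{-1/2}\|e_{m+1}\|_{H_k}$. Since $\sup_Z|\nabla e_i|\le\sqrt{d'}\,a_i$, we obtain (3) for any candidate set. This is the argument of [1, 2].

Let $\gamma$ be the identity in case (a) and the graph parametrization in case (b). Let $\chi$ be a smooth cutoff function, compactly supported in the domain of $\gamma$ and equal to one on $\overline\Omega$. For each $\ell$, the map $f\mapsto\chi\cdot(\partial_\ell f)\circ\gamma$ is bounded from $H_k$ to $H^{\tau-1}(\mathbb R^d)$. In case (b), this is the trace theorem in codimension $2n$, which loses $n$ derivatives.

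Expand these functions in Fourier series on a large cube. Put $\alpha=(\tau-1)/d-\frac12>0$. By the Cauchy–Schwarz inequality, truncation at frequency $N$ has uniform error at most $CN^{-d\alpha}\|f\|_{H_k}$. The truncations involve $O(N^d)$ bounded linear functionals of $f$. Hence, for each $j\ge0$, some subspace of dimension at most $j$ lies within distance $C(j+1)^{-\alpha}$ of all candidate representers.

We finish with a determinant estimate in the spirit of [17]. Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of the Gram matrix of the selected representers with indices $m+2,\dots,2m+1$. Gram–Schmidt orthogonalization gives $\prod_{i=m+1}^{2m}b_i^2\le\prod_{i=1}^m\mu_i$. By the Eckart–Young theorem,
$$
\sum_{i>j}\mu_i\le Cm(j+1)^{-2\alpha}.
$$
Taking $j=\lfloor i/2\rfloor$ gives $\mu_i\le Cm\,i^{-2\alpha-1}$. Since $m!\ge(m/e)^m$, it follows that $(\prod b_i)^{1/m}\le Cm^{-\alpha}$. Inserting this into (3) proves the lemma. ∎
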